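# An Elementary Convergence Proof for Temporal-Difference Learning with Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the nonlinear GTD2 and TDC algorithms of Maei et al. (2009) converge almost surely. The original analysis appeals to the ODE method for projected, two-time-scale stochastic approximation. We replace that theory by a one-step descent inequality for a single Lyapunov function. From probability we need only the convergence of $L^2$-bounded martingales and basic facts about finite Markov chains. One argument covers both algorithms, Markovian sampling and nonconvex constraint sets, and it also shows that the objective value converges. The original statement needs two corrections, which we justify by counterexamples: the limiting equilibria need not be asymptotically stable, and the sampling process must satisfy an ergodicity condition.

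## 1 Introduction

We study policy evaluation in a finite Markov decision process when the value function is represented by a smooth nonlinear approximator. In this setting TD(0) can diverge (Tsitsiklis & Van Roy, 1997). Maei et al. (2009) proposed two remedies, nonlinear GTD2 and nonlinear TDC. Each updates a parameter vector $\theta$ slowly, projecting it onto a compact set, and an auxiliary vector $w$ quickly. Their main result (Theorems 2 and 3 there) is that $\theta$ converges almost surely to equilibria of the projected gradient flow of a Bellman error objective.

The published proof is brief because it delegates the work to a stability theorem (Borkar & Meyn, 2000), to two-time-scale theory (Borkar, 1997) and to the theory of projected ODEs (Kushner & Yin, 2003). In this paper we use none of these. We never interpolate the iterates or compare them with an ODE, and we do not need to show that $w$ tracks its moving target.

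The proof is built from three ideas. First, we use a Moreau envelope as the Lyapunov function, as Davis and Drusvyatskiy (2019) did for projected stochastic gradient methods. Second, we put the error of $w$ *inside* the envelope, with a penalty that is switched off wherever the fast update might increase it. This is the step we believe to be new, and it lets one inequality handle both time scales. Third, we remove all the noise with one summation by parts, using a martingale decomposition in the style of Gordin (1969).

The original statement is false if read literally. It claims convergence to the *asymptotically stable* equilibria, and it allows any stationary Markov sampling process, even a reducible one. We prove convergence to the set of all equilibria under irreducible sampling. This includes the form in which the result is quoted by Wang et al. (2021), namely convergence to stationary points under independent sampling.

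Section 2 fixes the assumptions, and Section 3 recalls the algorithms and earlier analyses. Section 4 constructs the Lyapunov function, Section 5 proves convergence, and Section 6 gives the counterexamples.

## 2 Notation and Background

A fixed policy induces a transition matrix $P$ and expected rewards $R$ on a finite state space $\mathcal S$. Its Bellman operator is $TV=R+\gamma PV$, where $\gamma\in(0,1)$. At time $k$ the learner sees a transition $x_k=(s_k,s_k')$ and the reward $R(s_k)$. Let $d$ be the sampling distribution of states, let $\mu(s,s')=d(s)P(s,s')$, and let $\mathcal X$ be the support of $\mu$. A bar denotes the average over $x\sim\mu$, and $|\cdot|$ is the Euclidean norm.

For an approximator $V_\theta$, $\theta\in\mathbb R^n$, and a transition $x=(s,s')$, put
$$\delta=R(s)+\gamma V_\theta(s')-V_\theta(s),\qquad \phi=\nabla V_\theta(s),\qquad \phi'=\nabla V_\theta(s'),\qquad W(\theta)=\overline{\phi\phi^\top}.$$

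**Assumption A1** The step sizes $\alpha_k,\beta_k>0$ are deterministic, with $\sum\alpha_k=\sum\beta_k=\infty$, $\sum(\alpha_k^2+\beta_k^2)<\infty$ and $\alpha_k/\beta_k\to0$.

**Assumption A2** The set $C\subset\mathbb R^n$ is a compact region with a twice continuously differentiable boundary. For each state $s$ occurring in $\mathcal X$, $V_\theta(s)$ is three times continuously differentiable near $C$. The matrix $W(\theta)$ is nonsingular for $\theta\in C$.

**Assumption A3** The sequence $(x_k)$ is an irreducible Markov chain on $\mathcal X$ with stationary distribution $\mu$. If the chain is periodic, the step sizes are nonincreasing.

Assumptions A1 and A2 are those of Maei et al. (2009), where smoothness at successor states is left implicit. Assumption A3 is the corrected sampling condition. It covers independent transitions, a single irreducible on-policy trajectory, and an irreducible chain $(s_k)$ with each $s_k'$ drawn afresh from $P(s_k,\cdot)$.

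Fix $\lambda>0$ with $W(\theta)\succeq2\lambda I$ on $C$. Let $\Gamma$ map each point of $\mathbb R^n$ to a nearest point of $C$, with ties broken by any fixed rule. The *normal cone* $N(y)$ is $\{0\}$ at interior points of $C$ and the outward normal ray at boundary points. We need two facts about it. If a differentiable function attains its minimum over $C$ at $y$, then its negative gradient there lies in $N(y)$. Also, for some constant $\kappa$,
$$\nu^\top(y'-y)\le\kappa\,|\nu|\,|y'-y|^2\qquad\text{for all }y,y'\in C,\ \nu\in N(y).\tag{1}$$
Inequality (1) says that a ball of fixed radius $1/(2\kappa)$ touches $C$ from outside at each boundary point, which holds because the boundary is compact and twice continuously differentiable. Both facts also hold for every compact convex set with its usual normal cone, so the proof covers those sets too.

We use without comment that a locally Lipschitz function is Lipschitz on compact sets.

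## 3 Gradient TD algorithms with function approximation

Let $\Phi_\theta$ be the matrix with rows $\nabla V_\theta(s)^\top$. Let $\Pi_\theta$ be the projection onto its range with respect to $\langle V,V'\rangle_D=\sum_sd(s)V(s)V'(s)$. The objective is the projected Bellman error
$$J(\theta)=\|\Pi_\theta(TV_\theta-V_\theta)\|_D^2,$$
and we write $F=J/2$. The projected gradient flow follows $-\nabla F$, with any outward normal component removed at the boundary. Its set of equilibria is therefore
$$K=\{\theta\in C:\ -\nabla F(\theta)\in N(\theta)\}.$$

Write $z=(\theta,w)$. From any fixed $z_0\in C\times\mathbb R^n$, both algorithms iterate
$$w_{k+1}=w_k+\beta_kf(z_k,x_k),\qquad \theta_{k+1}=\Gamma\big(\theta_k+\alpha_kg(z_k,x_k)\big).\tag{2}$$
Here $f=(\delta-\phi^\top w)\phi$ and, with $h=(\delta-\phi^\top w)\nabla^2V_\theta(s)w$,
$$g=(\phi-\gamma\phi')\phi^\top w-h\quad\text{(GTD2)},\qquad\quad g=\delta\phi-\gamma\phi'\phi^\top w-h\quad\text{(TDC)}.$$
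Both $f$ and $g$ are continuously differentiable in $z$. Since $\theta_k\in C$, the projection in (2) moves its argument by at most $\alpha_k|g|$. Hence
$$|w_{k+1}-w_k|=O\big(\beta_k(1+|w_k|)\big),\qquad|\theta_{k+1}-\theta_k|=O\big(\alpha_k(1+|w_k|)^2\big).\tag{3}$$

The mean updates are easily found from the saddle-point form of $J$ (Liu et al., 2015; Wai et al., 2019).

**Lemma 1.** *Let $w^*(\theta)=W(\theta)^{-1}\overline{\delta\phi}$. Then $w^*$ and $F$ are twice continuously differentiable near $C$, and for both algorithms*
$$\bar f(\theta,w)=-W(\theta)\big(w-w^*(\theta)\big),\qquad\bar g\big(\theta,w^*(\theta)\big)=-\nabla F(\theta).$$

*Proof.* The first identity and the smoothness of $w^*$ are immediate. Let $\ell=\delta\,\phi^\top w-\frac12(\phi^\top w)^2$. Differentiation gives $f=\nabla_w\ell$, with $g=-\nabla_\theta\ell$ for GTD2 and $g=-\nabla_\theta\ell+f$ for TDC. Moreover,
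$$\bar\ell=\langle TV_\theta-V_\theta,\Phi_\theta w\rangle_D-\tfrac12\|\Phi_\theta w\|_D^2=F(\theta)-\tfrac12\|\Pi_\theta(TV_\theta-V_\theta)-\Phi_\theta w\|_D^2 .$$
So the maximum of $\bar\ell$ over $w$ is $F(\theta)$, and it is attained where $\bar f=0$. Thus $F(\theta)=\bar\ell(\theta,w^*(\theta))$, which is twice continuously differentiable. Because $\nabla_w\bar\ell=\bar f$ vanishes at $w^*(\theta)$, the chain rule gives the second identity. $\square$

To complete the ODE argument from here takes more than citing the standard theorems. Maei et al. (2009) treat the noise as a martingale difference sequence, which Markovian noise generally is not. They check boundedness of $w$ only for frozen $\theta$. Finally, the ODE method places the limit points in a chain-transitive set. To conclude that they are equilibria, one usually needs the critical values of $J$ to have empty interior (Benaïm, 1999). Sard's theorem does not provide this when $J$ has only two derivatives and $n\ge3$.

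The later analyses we know of address different statements. Xu and Liang (2021) give finite-time bounds for nonlinear TDC with mini-batches. Wang et al. (2021) do so for a variant that projects $w$ instead of $\theta$. Among general ODE results with Markovian noise, Mahadevan et al. (2026) require Lipschitz updates and a globally attracting equilibrium. Singh et al. (2026) project onto a convex polyhedron and keep the fast iterate bounded by assumption or by a second projection. Closest in spirit are Doan (2020) and Vidyasagar (2026), who replace the ODE method by a combined Lyapunov function and martingale arguments, for unprojected recursions with a single equilibrium.

## 4 A Lyapunov Function for Both Time Scales

This section is deterministic. Fix $B>0$ and let $Z=C\times\{w:|w|\le B\}$. We will choose a large parameter $\rho$. The letter $c$ denotes positive constants that may depend on $B$ but **not on $\rho$**. Constants in $O(\cdot)$ may depend on both.

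We compare $z=(\theta,w)\in Z$ with an *anchor* $y\in C$ through the errors
$$a=\theta-y,\qquad b=w-w^*(y).$$
By Lemma 1 and Lipschitz continuity,
$$|\bar g(z)+\nabla F(y)|\le c(|a|+|b|),\qquad b^\top\bar f(z)\le-2\lambda|b|^2+c|a||b|.\tag{4}$$
So there is $m>0$ such that $b^\top\bar f(z)\le-\lambda|b|^2$ whenever $|b|\ge m|a|$. Outside this region the fast update may increase $|b|$, and the slow update is too slow to compensate. We therefore penalize $b$ only inside the region, in the spirit of small-gain Lyapunov functions (Jiang et al., 1996).

Take a smooth nondecreasing function $\chi$ equal to $0$ on $[0,m]$ and to $1$ on $[2m,\infty]$, and set
$$Q(a,b)=\tfrac12\,\chi(t)\,|b|^2,\quad\text{where }t=|b|/|a|,\qquad Q(0,0)=0 .$$
This function is smooth away from the origin and homogeneous of degree two. Its Hessian is therefore bounded, and its gradient is Lipschitz on $\mathbb R^{2n}$. Explicitly,
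$$\nabla_aQ=p\,a,\qquad\nabla_bQ=q\,b,\qquad\text{where }\ p=-\tfrac12t^3\chi'(t),\quad q=\chi(t)+\tfrac12t\chi'(t),$$
and we take $(p,q)=(0,1)$ when $a=0$. The scalars $p$ and $q$ are bounded. Also $q\ge0$, with $q=0$ when $|b|<m|a|$ and $q=1$ when $|b|\ge2m|a|$. Consequently
$$q\,b^\top\bar f(z)\le-\lambda q|b|^2,\qquad|b|^2\le4m^2|a|^2+q|b|^2.\tag{5}$$

Our Lyapunov function is
$$L(z)=\min_{y\in C}\Big\{F(y)+\frac\rho2|a|^2+Q(a,b)\Big\}.\tag{6}$$
Without $Q$ this is the Moreau envelope of $F$ on $C$, which has been used with nonconvex constraints by Davis et al. (2020) and with dependent data by Alacaoglu and Lyu (2022). From now on $a,b,p,q$ are evaluated at the minimizing anchor, and we write $e(z)=|a|^2+|b|^2$.

**Lemma 2.** *For all large $\rho$, the minimizer in (6) is unique and is a Lipschitz function of $z\in Z$. In particular, $L$ and $e$ are continuous. Moreover,*
$$a^\top\bar g(z)\le-\rho|a|^2+c\,e(z),\tag{7}$$
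*and if $e(z)=0$, then $\theta\in K$ and $L(z)=F(\theta)$.*

*Proof.* Let $H(y,z)=F(y)+Q(\theta-y,w-w^*(y))$. This function does not involve $\rho$. Both $H$ and $\nabla_yH$ are Lipschitz on $C\times Z$, and
$$|\nabla_yH(y,z)-\nabla F(y)|\le c(|a|+|b|).\tag{8}$$
Let $y$ be any minimizer. Then $\nu=\rho a-\nabla_yH(y,z)$ lies in $N(y)$. Comparing $y$ with the candidate $\theta$ gives $\frac\rho2|a|^2\le H(\theta,z)-H(y,z)\le c|a|$. Hence $\rho|a|\le c$, and so $|\nu|\le c$. By (1),
$$\big(\rho(\theta-y)-\nabla_yH(y,z)\big)^\top(y'-y)\le c|y'-y|^2\qquad\text{for all }y'\in C.\tag{9}$$

Let $y'$ be a minimizer for $z'\in Z$. Adding (9) to the same inequality with the roles exchanged gives
$$(\rho-c)|y-y'|^2\le(\rho+c)\,|z-z'|\,|y-y'|.$$
For $\rho>c$ this proves uniqueness and Lipschitz continuity.

Next take $y'=\theta$ in (9), which gives $\rho|a|^2\le a^\top\nabla_yH+c|a|^2$. By (4) and (8), $|\nabla_yH+\bar g(z)|\le c(|a|+|b|)$, and (7) follows.

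Finally, if $a=b=0$, then $y=\theta$, $L(z)=F(\theta)$ and $-\nabla F(\theta)=\nu\in N(\theta)$. $\square$

We can now show that, apart from noise and a second-order term, each update decreases $L$.

**Theorem 1** (One-step descent). *Let $\rho$ be large enough. There are Lipschitz maps $u,v:Z\to\mathbb R^n$ such that, for all large $k$ with $z_k,z_{k+1}\in Z$,*
$$L(z_{k+1})\le L(z_k)-\alpha_ke(z_k)+\xi_k+O(\beta_k^2),\tag{10}$$
*where*
$$\xi_k=\alpha_k\,u(z_k)^\top\big(g(z_k,x_k)-\bar g(z_k)\big)+\beta_k\,v(z_k)^\top\big(f(z_k,x_k)-\bar f(z_k)\big).$$

*Proof.* Let $u=(\rho+p)a$ and $v=qb$ be the partial gradients of $\frac\rho2|a|^2+Q(a,b)$. They are Lipschitz in $z$ by Lemma 2. Take $\rho$ large enough that $1\le\rho+p\le2\rho$. Below, $y,a,b,p,q,u,v,e$ and the updates are all evaluated at step $k$.

We have $\theta_{k+1}=\theta_k+\alpha_kg-\nu$, where $\nu\in N(\theta_{k+1})$ and $|\nu|\le\alpha_k|g|\le c\alpha_k$. By (1) and (3),
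$$-a^\top\nu=\nu^\top(y-\theta_{k+1})+O(\alpha_k^2)\le c\alpha_k|a|^2+O(\alpha_k^2).$$
To bound $L(z_{k+1})$, keep the old anchor $y$ in (6) and expand to first order:
$$\begin{aligned}L(z_{k+1})-L(z_k)&\le u^\top(\alpha_kg-\nu)+\beta_kv^\top f+O(\beta_k^2)\\&\le\alpha_k(\rho+p)\big(a^\top\bar g+c|a|^2\big)+\beta_k\,q\,b^\top\bar f+\xi_k+O(\beta_k^2).\end{aligned}\tag{11}$$

By (7), $a^\top\bar g+c|a|^2\le-e+c_1e-\rho|a|^2$ for a constant $c_1>0$ independent of $\rho$. By (5), $e\le(1+4m^2)|a|^2+q|b|^2$. So if $\rho\ge c_1(1+4m^2)$, then
$$a^\top\bar g+c|a|^2\le-e+c_1q|b|^2 .$$
Using the first part of (5), the first two terms on the last line of (11) sum to at most
$$-\alpha_ke+(2\rho c_1\alpha_k-\lambda\beta_k)\,q|b|^2 .$$
Since $\alpha_k/\beta_k\to0$, the factor in parentheses is negative for large $k$. $\square$

## 5 Convergence Analysis

It remains to sum the noise and to show that $w_k$ is bounded. One lemma serves both purposes. Let $\mathcal F_k=\sigma(x_0,\dots,x_{k-1})$, so that $z_k$ is $\mathcal F_k$-measurable.

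**Lemma 3.** *Let $(\eta_k)$ be either step-size sequence, and let $G_k:\mathcal X\to\mathbb R$ be $\mathcal F_k$-measurable random functions. Then $\sum_k\eta_k\big(G_k(x_k)-\bar G_k\big)$ converges almost surely on the event that $G_k(x)=O(1)$ and $G_{k+1}(x)-G_k(x)=O(\beta_k)$ for every $x\in\mathcal X$.*

*Proof.* Fix $x$ and let $\zeta_k=\mathbf 1\{x_k=x\}-\mu(x)$. It suffices to treat $\sum_kG_k(x)\eta_k\zeta_k$ and then sum over $x$. Define
$$U_k=\sum_{j\ge k}\eta_j\,\mathbb E[\zeta_j\mid\mathcal F_k].$$
We claim that $|U_k|$ is bounded by a deterministic square-summable sequence. An aperiodic chain mixes geometrically, so $|U_k|=O(\sum_{i\ge0}\tau^i\eta_{k+i})$ for some $\tau<1$. This is square-summable by the triangle inequality in $\ell^2$. For a periodic irreducible chain with transition matrix $A$, the mean-zero function $\mathbf 1_{\{x\}}-\mu(x)$ lies in the range of $I-A$. The partial sums over $j$ of $\mathbb E[\zeta_j\mid\mathcal F_k]$ therefore telescope and are uniformly bounded. Since $\eta_j$ then decreases to zero, Abel summation gives $|U_k|=O(\eta_k)$.

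It follows that $M_k=\eta_k\zeta_k+U_{k+1}-U_k$ is $\mathcal F_{k+1}$-measurable, with $\mathbb E[M_k\mid\mathcal F_k]=0$ and $\sum\mathbb E M_k^2<\infty$. Writing $G_k$ for $G_k(x)$, we have
$$G_k\eta_k\zeta_k=G_kM_k+(G_kU_k-G_{k+1}U_{k+1})+(G_{k+1}-G_k)U_{k+1}.$$
On the stated event, the second term telescopes to a finite sum, and the third is absolutely summable by Cauchy–Schwarz. For each integer $i$, the martingale $\sum_kG_k\mathbf 1\{|G_k|\le i\}M_k$ is bounded in $L^2$ and so converges almost surely. On the event, $\sum_kG_kM_k$ coincides with one of these martingales. $\square$

**Lemma 4.** *Almost surely, $\sup_k|w_k|<\infty$.*

*Proof.* By Lemma 1 there is $r>0$ such that $w^\top\bar f(\theta,w)\le-\lambda|w|^2$ whenever $\theta\in C$ and $|w|\ge r$. Let $\Psi(w)$ be a smooth nondecreasing function of $|w|$ that is constant for $|w|\le r$ and equals $-|w|^{-2}$ for $|w|\ge2r$. Its first and second derivatives are $O((1+|w|)^{-3})$ and $O((1+|w|)^{-4})$.

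The function $G(z,x)=\nabla\Psi(w)^\top f(z,x)$ is therefore bounded. Its Lipschitz constant in $\theta\in C$ is $O((1+|w|)^{-2})$, and its gradient in $w$ is $O((1+|w|)^{-3})$. For large $k$, (3) gives $1+|w|\ge\frac12(1+|w_k|)$ on the segment from $w_k$ to $w_{k+1}$. These decay rates thus cancel the growth in (3), and with $G_k=G(z_k,\cdot)$ we get
$$G_{k+1}(x)-G_k(x)=O(\beta_k),\qquad\Psi(w_{k+1})-\Psi(w_k)=\beta_kG_k(x_k)+O(\beta_k^2).$$

Since $\Psi$ is bounded, Lemma 3 shows that $\sum\beta_k\bar G_k$ almost surely has bounded partial sums. Now $\bar G_k\le0$ for all $k$, and $\bar G_k\le-2\lambda/|w_k|^2$ for $k$ in the set $\mathcal I=\{k:|w_k|\ge2r\}$. Hence
$$\sum_{k\in\mathcal I}\beta_k/|w_k|^2<\infty .$$

On the other hand, $w^\top f=(\delta-\phi^\top w)\phi^\top w\le\delta^2/4$ is bounded above. So for $k\in\mathcal I$,
$$|w_{k+1}|^2\le(1+\varepsilon_k)|w_k|^2,\qquad\text{where }\ 0\le\varepsilon_k=O\big(\beta_k/|w_k|^2+\beta_k^2\big).$$
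For $k\notin\mathcal I$, (3) bounds $|w_{k+1}|$ by a constant $r'$. By induction, every $|w_k|^2$ is at most $\max(|w_0|,r')^2\prod_{j\in\mathcal I}(1+\varepsilon_j)$, which is finite. $\square$

We now obtain the main result. The last step of its proof is a standard crossing argument (cf. Bertsekas & Tsitsiklis, 2000).

**Theorem 2** (Convergence of nonlinear GTD2 and TDC). *Under A1–A3, for either algorithm, almost surely $\operatorname{dist}(\theta_k,K)\to0$ and $J(\theta_k)$ converges.*

*Proof.* By Lemma 4 it suffices to fix an integer $B$ and work on the event that $z_k\in Z$ for all $k$. There $z_{k+1}-z_k=O(\beta_k)$. Apply Lemma 3 to $u(z_k)^\top g(z_k,\cdot)$ and to $v(z_k)^\top f(z_k,\cdot)$, both taken to be zero when $z_k\notin Z$. It shows that $\sum\xi_k$ converges almost surely on the event.

By (10), the bounded sequence $L(z_k)$ becomes eventually nonincreasing once we add to it the tails of a convergent series, and it then drops by at least $\alpha_ke(z_k)$ at step $k$. Therefore
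$$L(z_k)\text{ converges to some }L_\infty,\qquad\text{and}\qquad\sum_k\alpha_ke(z_k)<\infty.\tag{12}$$

Let $\hat\theta$ be a limit point of $(\theta_k)$, and let $\varepsilon>0$. We claim that
$$\sum_{k:\,|\theta_k-\hat\theta|<\varepsilon}\alpha_k=\infty.\tag{13}$$
This is clear if $\theta_k$ eventually stays within $\varepsilon$ of $\hat\theta$. Otherwise it travels infinitely often from distance less than $\varepsilon/2$ to distance at least $\varepsilon$. Its steps are $O(\alpha_k)$, so each trip contributes at least a fixed positive amount to the sum.

Since (13) holds for every $\varepsilon$, (12) yields a subsequence along which $\theta_k\to\hat\theta$ and $e(z_k)\to0$. By compactness we may assume that $z_k\to\hat z\in Z$ along it, and then $e(\hat z)=0$. Lemma 2 gives $\hat\theta\in K$ and $F(\hat\theta)=L(\hat z)=L_\infty$. This holds for every limit point, and $C$ is compact, so both claims follow. $\square$

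If every equilibrium is asymptotically stable, this is the conclusion exactly as printed by Maei et al. (2009). If $K$ is finite, $\theta_k$ converges to a single equilibrium, because its steps tend to zero.

## 6 Counterexamples

Both examples satisfy all the hypotheses of the original theorem.

*The limit need not be asymptotically stable.* Take two states and zero rewards. Let both states lead to state 2, and let $d=(1,0)$, so that every sampled transition is $(1,2)$. Put
$$V_\theta(1)=\theta,\qquad V_\theta(2)=(\theta+\cos\theta)/\gamma,\qquad C=[-2,2].$$
Then $\phi=1$, $\delta=\cos\theta$ and $J(\theta)=\cos^2\theta$, so the asymptotically stable equilibria are $\pm\pi/2$. The updates are $f=\cos\theta-w$, with $g=w\sin\theta$ for GTD2 and $g=w\sin\theta+f$ for TDC. Started at $(\theta,w)=(0,1)$, both algorithms stay forever at a strict maximum of $J$. If $\cos\theta$ is replaced by $1$, then $J$ is constant and no equilibrium is asymptotically stable, so the literal claim fails from every starting point.

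*Stationarity of the samples is not enough.* Take two absorbing states with rewards $+1$ and $-1$. Let $d$ be uniform, $V_\theta(s)=\theta$ for both states, and $C=[-1,1]$. Then $J(\theta)=(1-\gamma)^2\theta^2$ and $K=\{0\}$. Draw $s_0$ from $d$, and consider two stationary Markov processes. In the first, which is reducible, $s_k=s_0$ for all $k$. In the second, which is periodic, $s_k$ alternates between the states, and we choose step sizes that satisfy A1 and are summable over odd $k$.

Suppose that GTD2 gave $\theta_k\to0$ on some sample path. In both cases the recursion
$$w_{k+1}=w_k+\beta_k\big(R(s_k)-(1-\gamma)\theta_k-w_k\big)$$
would force $w_k\to R(s_0)=\pm1$. The projection would eventually be inactive, so that $\theta_{k+1}-\theta_k=(1-\gamma)\alpha_kw_k$. These increments have a divergent sum, a contradiction. Thus neither irreducibility nor the proviso on periodic chains can be dropped from A3.

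## 7 Conclusions and future work

The convergence of nonlinear GTD2 and TDC follows from one deterministic inequality, (10), and one averaging lemma. The separation of time scales matters at a single point, where it makes $2\rho c_1\alpha_k-\lambda\beta_k$ negative. Section 4 uses only smoothness, the geometry of $C$ and the identities of Lemma 1, so it applies to other two-time-scale gradient methods with the same structure. Eligibility traces are a natural next case. We leave open which conditions on the noise would rule out convergence to unstable equilibria.

## References

Alacaoglu, A. & Lyu, H. (2022). Convergence of first-order methods for constrained nonconvex optimization with dependent data. arXiv:2203.15797.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pp. 1–68. Springer.

Bertsekas, D. P. & Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization 10*: 627–642.

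Borkar, V. S. (1997). Stochastic approximation with two time scales. *Systems & Control Letters 29*: 291–294.

Borkar, V. S. & Meyn, S. P. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization 38*: 447–469.

Davis, D. & Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization 29*: 207–239.

Davis, D., Drusvyatskiy, D. & Shi, Z. (2020). Stochastic optimization over proximally smooth sets. arXiv:2002.06309.

Doan, T. T. (2020). Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. arXiv:2011.01868.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady 10*: 1174–1176.

Jiang, Z.-P., Mareels, I. M. Y. & Wang, Y. (1996). A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica 32*: 1211–1215.

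Kushner, H. J. & Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Second edition, Springer.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S. & Petrik, M. (2015). Finite-sample analysis of proximal gradient TD algorithms. In *Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence*.

Maei, H. R., Szepesvári, Cs., Bhatnagar, S., Precup, D., Silver, D. & Sutton, R. S. (2009). Convergent temporal-difference learning with arbitrary smooth function approximation. In *Advances in Neural Information Processing Systems 22*.

Mahadevan, V., Chen, C., Liu, S. D. & Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

Singh, R., Borkar, V. S. & Moulines, E. (2026). Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.

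Tsitsiklis, J. N. & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control 42*: 674–690.

Vidyasagar, M. (2026). Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481.

Wai, H.-T., Hong, M., Yang, Z., Wang, Z. & Tang, K. (2019). Variance reduced policy evaluation with smooth function approximation. In *Advances in Neural Information Processing Systems 32*, pp. 5784–5795.

Wang, Y., Zou, S. & Zhou, Y. (2021). Non-asymptotic analysis for two time-scale TDC with general smooth function approximation. In *Advances in Neural Information Processing Systems 34*. arXiv:2104.02836.

Xu, T. & Liang, Y. (2021). Sample complexity bounds for two timescale value-based reinforcement learning algorithms. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*. arXiv:2011.05053.
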